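# A Cohomological Criterion for Deadlock-Free Lipschitz Control of Failure-Prone Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that share a conflict zone should remain safe, and keep moving, when some of them break down. This paper determines when a locally Lipschitz feedback controller, which may have memory, can guarantee both. The robots move forward on fixed routes with bounded acceleration. Any of them may be halted and later restart, and the sets that may fail permanently form a simplicial complex $F$. Consider a single trip through a zone of capacity $k$, with permanent failures confined to the approach. A controller exists if and only if no set in $F$ has more than $k$ robots and $\tilde H^{k-1}(F;\mathbb Z)=0$. At capacity one, only one designated robot may fail. At capacity two, the pairs that may fail together must form a forest. On a network of disjoint zones with capacities at least $k\ge2$, testing each zone separately is exact when at most $2k-3$ robots fail together, and this bound is sharp. For robots that circulate on closed routes and may fail anywhere, a controller exists if and only if, at every zone, the number of users that can fail together is less than the capacity. The positive results are realized by always-feasible barrier quadratic programs with input constraints.

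## I. INTRODUCTION

Warehouse robots meet at crossings, doorways and lifts that admit only a few of them at a time. They also stop without warning, for instance when an obstacle triggers an emergency brake. A traffic controller must keep each zone within its capacity, and a robot stopped far from a zone should not keep the others out of it.

Controllers built from control barrier functions (CBFs) and quadratic programs (QPs) [2], [3] are usually designed to be locally Lipschitz, so that the closed loop is well posed. Rostomyan, Savla and Ioannou [1] seek a controller that is Lipschitz, safe and deadlock-free under input constraints. They replace a fixed crossing order by yielding preferences, and in their simulations a yielding robot takes the lead when the preferred robot fails. This suggests the question studied here: *which failures can any Lipschitz controller tolerate?*

Deadlock under CBF control is analyzed in [4]. The designs in [5], [6] make indecision unstable, which yields progress in generic situations but not in every run. Priority-based controllers [7] remain safe under unexpected braking, but a stopped robot blocks those ranked behind it. Discrete supervisors such as [8] make instantaneous, irrevocable decisions and lie outside the continuous class.

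The closest obstruction is Buridan's principle [9], by which a continuous system cannot always make a binary choice in bounded time. The two-robot case of our impossibility result is a version of it. Our formulation is inspired by the topological theory of asynchronous computation [10] and its treatment of dependent failures [11], which concern discrete processes. The space of schedules for a shared resource is the classical no-$(k+1)$-equal space [12], [13]. To our knowledge, the failure patterns that continuous feedback can tolerate have not been characterized before.

This paper makes three contributions.

1. Tolerance on single trips is shown to be equivalent to the existence of a continuous map from lateness to rank (Theorem 1). For one zone, with permanent failures on the approach, existence is decided by a cohomology group, and hence by integer linear algebra (Theorem 2).
2. The zone-by-zone test is shown to be exact for feed-forward networks, for capacity-one networks, and for any network of capacities at least $k\ge 2$ with at most $2k-3$ simultaneous failures. It can fail with $2k-2$ (Theorem 3). Recurrent operation is settled for every network of disjoint zones (Theorem 4).
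3. The value of soft yielding is identified. On single trips it tolerates no more than fixed priorities at capacity one, and strictly more at capacity two. At capacity three it tolerates patterns that defeat every rule based only on which robots have already crossed (Section VI).

## II. PRELIMINARIES

### A. Notation

Let $[N]=\{1,\dots,N\}$, $[x]_+=\max\{x,0\}$ and $\operatorname{sat}(x)=\min\{1,[x]_+\}$. The support of a vector is the set of its nonzero coordinates. A *complex* $F$ is a nonempty family of subsets of $[N]$ that is closed under taking subsets. Its realization $|F|$ is the set of probability vectors with support in $F$, and $\tilde H$ denotes reduced cohomology. A map is *$n$-connected* if it induces bijections on $\pi_j$ for $j<n$ and a surjection on $\pi_n$.

### B. Background

We use the following standard facts [14], [15].

**(B1)** Let $O\subset\mathbb R^d$ be open, and let $A$ be a finite union of affine subspaces of codimension at least $m$. Then the inclusion $O\setminus A\to O$ is $(m-1)$-connected.

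**(B2)** Let $n\ge2$ and $\pi_j(Y)=0$ for $j<n$. A map from a complex $F$ of dimension at most $n$ into $Y$ is null-homotopic if $H^n(F;\pi_nY)=0$.

**(B3)** (Blakers–Massey.) Let $O_1,O_2$ be open sets such that both inclusions $O_1\cap O_2\to O_j$ are $n$-connected, with $n\ge1$. Then the map from $O_1\cap O_2$ to the homotopy pullback of $O_1\to O_1\cup O_2\leftarrow O_2$ is $(2n-1)$-connected.

We also use the Brouwer degree, with its product formula and its invariance under homotopies with varying domain [16]. One consequence is the Poincaré–Miranda theorem: a continuous map $f:[0,1]^n\to\mathbb R^n$ has a zero if each $f_i$ is negative where $x_i=0$ and positive where $x_i=1$.

For a set $T$ with at least two elements, let $\Delta_T=\{x\in[0,1]^T:\min x=0\}$, and let $\Pi$ subtract from a vector its mean. Then $\Pi$ identifies $\Delta_T$ with the convex body $\{y:\sum y_i=0,\ \max y-\min y\le1\}$. Thus $\Delta_T$ is a ball whose boundary is $\{\max x=1\}$.

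**Lemma 1.** *Let $f:\Delta_T\to\mathbb R^T$ be continuous. Suppose that at every boundary point $x$ the vector $f(x)$ is nonconstant, and $f_i(x)=\max f(x)$ whenever $x_i=1$. Then $\Pi f$ has degree one at $0$. In particular, $f(x)$ is a constant vector for some $x$.*

*Proof.* At a boundary point, $x$ and $f(x)$ are nonconstant and attain their maxima at a common coordinate. No convex combination of them is therefore constant. Hence $\Pi f$ is homotopic to $\Pi$ without boundary zeros. ∎

## III. PROBLEM FORMULATION

*Kinematic model:* Robot $i\in[N]$ has traveled distance $s_i$ and has speed $v_i\ge0$. It starts at rest at $s_i=0$. As in [1],
$$\dot s_i=v_i,\qquad \dot v_i=\max\{u_i,-\tau v_i\},\qquad u_i\in[u_m,u_M],$$
where $u_m<0<u_M$ and $\tau>0$. The hardest braking is $b(v)=\max\{u_m,-\tau v\}$.

A *Lipschitz controller* computes $u$ from time, the robots' states and a finite-dimensional internal state, which has a fixed initial value and obeys a differential equation. All maps involved are locally Lipschitz, and solutions exist for all time. Memoryless feedback is a special case.

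*Safety specifications:* There are finitely many zones. Zone $a$ has a capacity $k_a\ge1$ and a set of users $U_a$ with $|U_a|>k_a$. A user $i$ is inside $a$ when $g_{ia}<s_i<e_{ia}$, and $g_{ia}$ is called a *gate*. The pairs $(i,a)$ are *visits* and form the set $E$. Every robot uses some zone. The zones are disjoint, in the sense that the intervals $[g_{ia},e_{ia}]\subset(0,\infty)$ on one route do not meet. A run is *safe* if no zone $a$ ever contains more than $k_a$ robots.

On a *single trip* each visit occurs once. In *recurrent operation*, route $i$ is a loop of length $L_i>\max_a e_{ia}$, and its intervals repeat with period $L_i$.

Fix $\ell\ge0$ smaller than every gate. The *approach* is the stretch $s_i\le\ell$. Choose $\delta>0$ so that every gate is at least $\ell+4\delta$ and consecutive intervals on a route are at least $3\delta$ apart.

*Failures:* During a measurable set of times $B_i$, which is not known in advance, the command to robot $i$ is overridden and $\dot v_i=b(v_i)$. The robot is *healthy* if $B_i$ is bounded and *failed* otherwise. A complex $F$ lists the sets of robots that may fail in one run. It can describe a bound on the number of failures, or common causes such as shared power or radio links.

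**Definition 1.** A controller *tolerates* $F$ if every run is safe, for all choices of the $B_i$, and the following progress condition holds whenever the set of failed robots belongs to $F$.

- On single trips: if no failed robot leaves the approach, every healthy robot passes all its zones.
- In recurrent operation: wherever the failed robots stop, every healthy robot completes infinitely many laps.

*Problem Statement:* Determine the complexes $F$ that some Lipschitz controller tolerates, and construct such a controller.

## IV. PROPOSED CONTROLLER

**Barrier layer:** Let $u_{0i}$ be any locally Lipschitz nominal controller for which there is $\epsilon>0$ with $u_{0i}\ge\epsilon$ whenever $v_i\le\epsilon$. Proportional speed tracking is an example. Following the braking-distance idea of [1], [3], [7], define the stopping point
$$p_i=s_i+\int_0^{v_i}\phi(v)\,dv,\qquad \phi(v)=\max\{1/\tau,\ v/|u_m|\}.$$
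Since $\phi(v)b(v)=-v$, we have $\dot p_i=\phi(v_i)(\dot v_i-b(v_i))$.

Each gate $g$ on route $i$ will carry a locally Lipschitz *permission* $w_g\in[0,1]$. For a gain $\gamma>0$, robot $i$ solves
$$
\begin{aligned}
\min_{u_i}\ &(u_i-u_{0i})^2\\
\text{s.t. }\ &b(v_i)\le u_i\le u_M,\\
&\phi(v_i)\big(u_i-b(v_i)\big)\le\beta_i:=\gamma\inf_g\big([g-p_i]_++w_g\big).
\end{aligned}\tag{1}
$$
The QP is always feasible, since $u_i=b(v_i)$ satisfies the constraints. Its solution is
$$u_i=\max\big\{b(v_i),\ \min\{u_{0i},\,u_M,\,b(v_i)+\beta_i/\phi(v_i)\}\big\}.$$

**Lemma 2.** *There are constants $v_*,\alpha>0$, depending only on $u_m,u_M,\tau,\gamma,\delta,\epsilon$, such that the following hold under (1).*

*(i) If $w_g=0$ on $[0,t]$, then $s_i(t)\le g$, whatever $B_i$ is.*

*(ii) Suppose that from time $t_0$ on, robot $i$ is not overridden and $w_g=1$ for all its gates $g<x+2\delta$. Then $s_i\ge x$ by time $t_0+v_*/\alpha+x/v_*$.*

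*Proof.* In (i), $\dot p_i\le\gamma[g-p_i]_+$ whether or not the robot is overridden. Hence $s_i\le p_i\le g$.

For (ii), take $v_*=\min\{\epsilon,\ |u_m|/\tau,\ \tau\delta,\ \gamma/2,\ \gamma\delta/2\}$. If $s_i<x$ and $v_i\le v_*$, then $p_i<x+\delta$, so $\beta_i\ge\gamma\min\{1,\delta\}\ge2v_*$. In this range $b(v_i)+\beta_i/\phi(v_i)=\tau(\beta_i-v_i)$. Therefore $\dot v_i\ge\alpha:=\min\{\epsilon,u_M,\tau v_*\}$. Unless $x$ is reached sooner, the speed attains $v_*$ within time $v_*/\alpha$, and it then stays at least $v_*$ until $x$ is reached. ∎

**Ranking maps:** The permissions will depend on how late the robots are. Let
$$C=\{z\in[0,1]^N:\operatorname{supp}z\in F\}.$$
Here $z_i=0$ means that robot $i$ is on time, and $z_i=1$ means that it may never arrive.

**Definition 2.** A *ranking map* is a continuous map $\theta:C\to\mathbb R^E$ with the following properties at every $z$.

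- **(R1)** $\theta_{ia}\le\theta_{ia'}$ if robot $i$ meets zone $a$ before zone $a'$.
- **(R2)** For each zone $a$, no $k_a+1$ of the ranks $\theta_{ia}$, $i\in U_a$, are equal.
- **(R3)** If $z_i=1$, then $\theta_{ia}=\max_{j\in U_a}\theta_{ja}$ for each zone $a$ that $i$ uses.

All impossibility proofs below use only *late starts*, in which $B_i=[0,r_i)$ and $r$ belongs to
$$R=\{r\in[0,\infty]^N:\operatorname{supp}r\in F\}.$$

**Lemma 3.** *Suppose that a Lipschitz controller tolerates $F$, in either mode. For each passage of a robot $i$ through a zone there is a continuous function $t:R\to[0,\infty]$ such that $t(r)=\infty$ exactly when $r_i=\infty$. For $r_i<\infty$, robot $i$ is inside the zone on that passage at time $t(r)$.*

*Proof.* On a bounded time interval, the closed-loop equations for two nearby vectors $r$ differ only on a set of times of small measure. By Gronwall's inequality, the positions are jointly continuous in time and $r$.

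Let $r_i<\infty$. The times at which the robot is making the given passage form a nonempty interval, by progress and because $s_i$ is nondecreasing. A time in this interval remains in it for nearby $r$. A partition of unity therefore gives a continuous selection $t(r)$ on $\{r_i<\infty\}$. Since $t(r)\ge r_i$, the value $\infty$ extends it continuously to $R$. ∎

**Theorem 1.** *Some Lipschitz controller tolerates $F$ on single trips if and only if a ranking map exists. In that case the controller can be taken of the form (1), with $N+1$ internal states. In the runs covered by the progress condition, all healthy robots then pass all their zones within time $2+(|E|+1)T_0$ after the last override of a healthy robot. Here $T_0=v_*/\alpha+(\max e_{ia}+\delta)/v_*$.*

*Proof.* *Necessity.* Let $\psi(x)=x/(1+x)$ and $\psi(\infty)=1$. Identify $R$ with $C$ by $z_i=\psi(r_i)$, and put $\theta_{ia}=\psi(t_{ia})$, with $t_{ia}$ from Lemma 3. Then (R1) holds. Also $\theta_{ia}=1$ exactly when $z_i=1$, which gives (R3).

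Safety excludes a tie of $k_a+1$ ranks at a value below $1$. A tie at the value $1$ would give a set $T\in F$ of $k_a+1$ users of $a$. Then $\Delta_T\subset C$, and Lemma 1 applies to $(\theta_{ia})_{i\in T}$. It yields a point of $\Delta_T$ at which these ranks are all equal. Some $z_i$, $i\in T$, vanishes there, so the common value is below $1$, which was excluded. This proves (R2).

*Construction.* By compactness and (R2), we may scale $\theta$ so that any $k_a+1$ ranks in zone $a$ contain two that differ by at least $3$. Choose polynomials $\hat\theta_{ia}$ within $1/2$ of $\theta_{ia}$ on $C$, and define the yielding matrices
$$q^a_{ij}(z)=\operatorname{sat}\big(\hat\theta_{ia}(z)-\hat\theta_{ja}(z)-1\big).$$
On $C$ they have two properties.

- **(Y1)** If $q^a_{ij}>0$, then $\theta_{ja}<\theta_{ia}$, and hence $z_j<1$ by (R3).
- **(Y2)** Any $k_a+1$ users of $a$ include robots $i,j$ with $q^a_{ij}=1$.

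Let $\sigma(x)=\operatorname{sat}(x/\delta)$, and set
$$\lambda_i=1-\sigma(s_i-\ell),\qquad \chi=\max_{S\in F}\ \min_{i\notin S}\ \sigma(s_i-\ell-\delta),$$
where an empty minimum equals $1$. The internal states start at zero and obey
$$\dot c=\chi,\qquad \dot z_i=2[1-c]_+\,\chi\,\lambda_i.$$
The permission at the gate $g_{ia}$ is
$$w_{ia}=\min\Big\{\operatorname{sat}(c-1),\ \min_{j\in U_a}\max\big\{1-q^a_{ij}(z),\ \sigma(s_j-e_{ja})\big\}\Big\}.$$
All these maps are locally Lipschitz, and bounded derivatives of $v,c,z$ give global solutions.

The integral of $2[1-c]_+\chi$ up to time $t$ equals $1-[1-c(t)]_+^2$. Hence $z\in[0,1]^N$, and $z$ is frozen at some value $z^*$ once $c\ge1$. The set $\{i:\lambda_i>0\}$ can only shrink with time, and it belongs to $F$ whenever $\chi>0$. Consequently $z(t)\in C$ at all times.

*Safety.* Suppose that $k_a+1$ robots are inside $a$ at time $t$. By Lemma 2(i), each had a positive permission at some time in $[0,t]$. At such times $c>1$, so $z=z^*$. By (Y2), two of these robots satisfy $q^a_{ij}(z^*)=1$. When $w_{ia}$ was positive, we therefore had $s_j>e_{ja}$. Robot $j$ has thus already left the zone, a contradiction.

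*Progress.* Measure time from the last override of a healthy robot. By Lemma 2(ii), all healthy robots reach $\ell+2\delta$ within time $T_0$. From then on $\chi=1$, and two time units later $c\ge2$. A failed robot $j$ has $\lambda_j=1$ throughout, so $z_j^*=1$.

List the visits of healthy robots by increasing $\theta_{ia}(z^*)$. By (R1), ties can be broken consistently with the order on each route. Suppose that every visit $(j,a')$ listed before $(i,a)$ has permission $1$ from now on and satisfies $s_j\ge e_{ja'}+\delta$.

By (Y1), each $j$ with $q^a_{ij}(z^*)>0$ is healthy, and $(j,a)$ is listed earlier. Thus $w_{ia}=1$ from now on. The earlier gates of robot $i$ also have permission $1$, and its next gate, if any, is at least $e_{ia}+3\delta$. By Lemma 2(ii), the robot reaches $e_{ia}+\delta$ within a further time $T_0$. Induction completes the proof. ∎

**Remark 1.** The necessity argument is unchanged if the controller is told which robots are currently overridden. Failure detection therefore does not enlarge the class of tolerable complexes. The obstruction comes from continuity: at a single zone, a discontinuous first-come-first-served rule tolerates every $F$ on single trips.

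## V. TOLERABLE FAILURES

**One zone:** Let $M_k(F)$ be the integer matrix whose rows are the $k$-element sets in $F$ and whose columns are the $(k-1)$-element sets in $F$. The row $S=\{i_1<\dots<i_k\}$ has entry $(-1)^m$ in column $S\setminus\{i_m\}$ and zeros elsewhere. If no set in $F$ has more than $k$ elements, then
$$\tilde H^{k-1}(F;\mathbb Z)=\operatorname{coker}M_k(F).$$

**Definition 3.** The complex $F$ is *$k$-admissible* if no set in $F$ has more than $k$ elements and $\tilde H^{k-1}(F;\mathbb Z)=0$.

The second condition says that the rows of $M_k(F)$ are linearly independent modulo every prime. The Smith normal form decides this in time polynomial in the size of the matrix [17].

**Theorem 2.** *Let all $N$ robots share one zone of capacity $k$. Some Lipschitz controller tolerates $F$ on single trips if and only if $F$ is $k$-admissible.*

*Proof.* We apply Theorem 1 and drop the zone index. The case $F=\{\varnothing\}$ is trivial. Otherwise, $C$ is the cone with apex $0$ over $\partial C:=\{z\in C:\max z=1\}$, and normalization identifies $\partial C$ with $|F|$.

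*Necessity.* Let $\theta$ be a ranking map. At the indicator vector of $S\in F$, all robots in $S$ have the top rank. Hence $|S|\le k$. So $F$ is contained in the complex $K$ of all subsets of $[N]$ with at most $k$ elements.

Scale $\theta$ so that any $k+1$ ranks contain two that differ by at least $1$, and put
$$\mu_i(z)=\big[1+\theta_i(z)-\max\theta(z)\big]_+.$$
The support of $\mu(z)$ is nonempty and has at most $k$ elements. After normalization, $\mu$ therefore maps $C$ into $|K|$.

On $\partial C$ let $\nu_i=z_i\mu_i$. By (R3), $\nu\neq0$. Its support lies in both $\operatorname{supp}z$ and $\operatorname{supp}\mu$. The segments from $z$ to $\nu$ and from $\nu$ to $\mu$, once normalized, thus stay in $|K|$. So the inclusion $|F|\to|K|$ is homotopic to a map that extends over the cone $C$, and it is null-homotopic.

It follows that the restriction $\tilde H^{k-1}(K;\mathbb Z)\to\tilde H^{k-1}(F;\mathbb Z)$ is zero. This restriction is also onto. Indeed, any $(k-1)$-cochain on $F$ extends to $K$, where it is a cocycle because $K$ has dimension $k-1$. Therefore $\tilde H^{k-1}(F;\mathbb Z)=0$.

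*Sufficiency.* Let $D\subset\mathbb R^N$ be the set of vectors with no $k+1$ equal coordinates. On $\partial C$ define
$$\theta_i(z)=z_i+(1-z_i)\frac{i}{N+1}.$$
This satisfies (R3). A tie of $k+1$ ranks at the value $1$ needs $k+1$ robots in $\operatorname{supp}z$. A tie at a lower value contains at most one robot with $z_i=0$, and hence at least $k$ robots with $0<z_i<1$. Together with a robot that has $z_i=1$, this again gives $k+1$ robots in $\operatorname{supp}z$. Both cases are impossible, so $\theta$ maps $\partial C$ into $D$.

The set $D$ is the complement of finitely many subspaces of codimension $k$. By (B1), $\pi_j(D)=0$ for $j\le k-2$. We claim that $\theta:\partial C\to D$ is null-homotopic.

- If $k=1$, admissibility makes $\partial C$ a single point.
- If $k=2$, it makes $\partial C$ a forest, and $D$ is path connected.
- If $k\ge3$, then $H^{k-1}(F;\pi_{k-1}D)=\operatorname{coker}M_k(F)\otimes\pi_{k-1}D=0$, and (B2) applies.

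Thus $\theta$ extends to a map $C\to D$. Since (R3) concerns only $\partial C$, the extension is a ranking map. ∎

**Networks:** Let $F_a=\{S\in F:S\subset U_a\}$. A network is *feed-forward* if its zones can be numbered so that every route meets them in increasing order.

**Theorem 3.** *If a Lipschitz controller tolerates $F$ on single trips, then $F_a$ is $k_a$-admissible for every zone $a$. The converse holds in each of the following cases:*

*(a) the network is feed-forward;*

*(b) all capacities equal one;*

*(c) all capacities are at least $k\ge2$, and no set in $F$ has more than $2k-3$ elements.*

*For every $k\ge2$, the converse fails for some network with two zones of capacity $k$ and some $F$ whose sets have at most $2k-2$ elements.*

*Proof.* A ranking map for the network restricts to one for each zone. Theorems 1 and 2 give the first claim.

Conversely, let every $F_a$ be admissible, and take a ranking map $\theta^a$ for each zone. Replace it by $1+\varepsilon(\theta^a-\max\theta^a)$ with $\varepsilon>0$ small. Its values then lie in $[0,1]$, and $z_i=1$ implies $\theta^a_i=1$. The map
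$$\theta^0_{ia}(z)=\theta^a_i(z|_{U_a})$$
satisfies (R2) and (R3). It remains to achieve (R1).

*Case (a).* Use $a+\theta^0_{ia}$.

*Case (b).* Each zone has at most one user $i$ with $\{i\}\in F$. Set $\theta_{ia}=N+1$ for such robots and $\theta_{ia}=i$ for all others.

*Case (c).* For $S\in F$, let $Y_S$ be the set of vectors in $[0,1]^E$ that satisfy (R2) and equal $1$ on all visits of robots in $S$. Let $X_S\subset Y_S$ consist of those that also satisfy (R1). We claim that the inclusion $X_S\to Y_S$ is $(2k-3)$-connected.

Use the visits of robots outside $S$ as coordinates. Then $Y_S$ is relatively open in a cube, and $X_S$ is relatively open in the full-dimensional polytope given by (R1). Removing the boundary of the cube, or of the polytope, preserves weak homotopy type, because compact subsets can be pushed slightly toward an interior point. In the interiors all free coordinates are below $1$. Since $|S\cap U_a|\le k_a$, the visits of $S$ then impose no condition. It therefore suffices to study
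$$P\setminus\bigcup_aA_a\ \longrightarrow\ \prod_aD_a,\qquad D_a=(0,1)^{U_a\setminus S}\setminus A_a.\tag{2}$$
Here $P$ is the open polytope, and $A_a$ is the set where $k_a+1$ of the free coordinates of zone $a$ agree.

The coordinates of one zone belong to different robots. Hence the projection $P\setminus A_a\to D_a$ is open and onto, with convex fibers. A partition of unity gives a section, and straight lines in the fibers show that the projection is a homotopy equivalence.

Number the zones arbitrarily. For $n\ge2$, put
$$O_1=P\setminus(A_1\cup\dots\cup A_{n-1}),\qquad O_2=P\setminus A_n.$$
By (B1), both inclusions $O_1\cap O_2\to O_j$ are $(k-1)$-connected. Different zones involve disjoint coordinates, so $W=O_1\cup O_2$ is obtained from $P$ by removing subspaces of codimension at least $2k$. Thus $\pi_j(W)=0$ for $j\le2k-2$.

By (B3), the map from $O_1\cap O_2$ to the homotopy pullback is $(2k-3)$-connected. That pullback fibers over $O_1\times O_2$ with fiber the loop space of $W$, so its projection is $(2k-2)$-connected. Hence $O_1\cap O_2\to O_1\times O_2$ is $(2k-3)$-connected. Induction on $n$ shows the same for (2), which proves the claim.

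Now $C$ is a cubical complex of dimension at most $2k-3$. Label each open cell by the set $S$ of coordinates that equal $1$ on it. Then $\theta^0$ maps the closed cell into $Y_S$. Its faces have labels $S'\supset S$, for which $X_{S'}\subset X_S$ and $Y_{S'}\subset Y_S$.

Proceed by induction on dimension. On a cell whose boundary already maps into $X_S$, the claim lets us deform the map within $Y_S$, keeping the boundary fixed, until the whole cell maps into $X_S$. Extend these deformations over the higher cells, each within its own space $Y_S$. The final map is a ranking map.

*Sharpness.* Take two disjoint teams $T_1\ni1$ and $T_2\ni2$ of $k$ robots each. Let $U_1=T_1\cup\{2\}$ and $U_2=T_2\cup\{1\}$, and call robot $3-a$ the *visitor* of zone $a$. Robot 1 meets zone 2 and then zone 1. Robot 2 meets zone 1 and then zone 2.

Let $F$ consist of the sets that contain neither team entirely. These have at most $2k-2$ elements, and $C=\Delta_{T_1}\times\Delta_{T_2}$. Each $F_a$ is a cone with the visitor as apex, and its sets have at most $k$ elements. It is therefore $k$-admissible.

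Suppose that $\theta$ is a ranking map, and put $f_a=\Pi\big((\theta_{ia})_{i\in T_a}\big)$. At a zero of $f_a$ the team is tied, so by (R2) the visitor has a different rank. Call the zero *marked* if the visitor's rank is the larger one. Marked zeros form an open and closed subset of the zero set. No point is a marked zero of both maps, since (R1) would give
$$\theta_{21}>\theta_{11}\ge\theta_{12}>\theta_{22}\ge\theta_{21}.$$

Let $\rho_a^t$, $0\le t\le1$, be a homotopy from the identity of $\Delta_{T_a}$ to the constant map at the indicator vector of robot $a$. Define
$$G_t(x_1,x_2)=\big(f_1(x_1,\rho_2^tx_2),\ f_2(\rho_1^tx_1,x_2)\big).$$
Let $Z$ be the set of $(t,x_1,x_2)$ at which both components have marked zeros. It is compact and is open in the zero set of $G$. It also avoids the boundary of the ball $\Delta_{T_1}\times\Delta_{T_2}$. Indeed, if $x_a$ is a boundary point, (R3) gives a member of $T_a$ the top rank in zone $a$. The degree of $G_t$ on a neighborhood isolating $Z$ is therefore independent of $t$.

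At $t=0$ this degree is zero, because that slice of $Z$ is empty. At $t=1$ both visitors have the top rank, by (R3). Every zero of either component is then marked, so neither component vanishes on the boundary of its own ball. Lemma 1 gives degree one for each component, and the product formula gives degree one for $G_1$. This contradiction shows that no ranking map exists. ∎

**Recurrent operation:** On a single trip, a late robot can be ranked last. When the others keep returning there is no last place, and the criterion becomes a count.

**Theorem 4.** *In recurrent operation, on any network, some Lipschitz controller tolerates $F$ if and only if*
$$|S\cap U_a|<k_a\qquad\text{for all }S\in F\text{ and all zones }a.$$
*The controller can be taken of the form (1), using only the speeds and the total distances traveled.*

*Proof.* *Necessity.* If the condition fails, some $S\in F$ consists of exactly $k_a$ users of a zone $a$. Choose another user $j$, and consider late starts $r\in[0,\infty]^S$. For $i\in S$, let $t_i(r)$ be the time given by Lemma 3 for the first passage of $i$ through $a$.

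By compactness, there is $\bar t<\infty$ such that $t_i\le\bar t$ on the face $r_i=0$, for every $i\in S$. Since $s_j(t)\le u_Mt^2/2$, a sufficiently late passage of $j$ through $a$ has a time $t_j(r)$ with $\bar t<t_j(r)<\infty$ for all $r$.

The function $\psi(t_i)-\psi(t_j)$ is negative where $r_i=0$ and positive where $r_i=\infty$. By the Poincaré–Miranda theorem, these $k_a$ functions have a common zero. At that $r$, the zone contains $k_a+1$ robots at once.

*Sufficiency.* We use a continuous form of the counting rule from $k$-exclusion [18]. Order the pairs (lap, robot) lexicographically, with laps numbered from $0$. Consider the gate $g_{ia}+mL_i$. For another user $j$ of $a$, let $m_j=m$ if $j<i$ and $m_j=m-1$ if $j>i$. Set
$$y_j=\sigma(s_j-e_{ja}-m_jL_j),$$
or $y_j=1$ if $m_j=-1$. The permission at this gate is the $k_a$-th smallest of the $y_j$. The permissions share one Lipschitz constant, so (1) is locally Lipschitz.

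Suppose that $k_a+1$ robots are inside $a$ at time $t$. Take the one whose pair (lap, robot) is largest. At its current gate, the other $k_a$ robots have $y_j=0$ throughout $[0,t]$. Its permission has thus always been zero, contradicting Lemma 2(i).

For progress, order the passages of healthy robots by lap, then robot, then position on the route. Each passage has finitely many predecessors. Suppose that all predecessors of a given passage have permission $1$ and have been completed with margin $\delta$. Then $y_j=1$ for every other healthy user $j$ of its zone. Fewer than $k_a$ users have failed, so its permission is $1$ from then on. By Lemma 2(ii), it too is completed with margin $\delta$. ∎

**Remark 2.** Theorem 4 says that in recurrent operation a Lipschitz controller can tolerate a set of failures only if every zone could still operate with its failed users parked inside it. This remains true if the failures all occur at the starting points.

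## VI. EXAMPLES

**Arbitrary failures:** Let $F$ consist of all sets of at most $f$ robots. On every network, and in both modes, $F$ can be tolerated if and only if $f<\min_ak_a$. If this inequality holds, the controller of Theorem 4 serves in both modes. If $f\ge k_a$, the condition of Theorem 4 fails. Moreover, $F_a$ contains all $k_a$-subsets of some $k_a+1$ users. Their rows in $M_{k_a}(F_a)$ are dependent, so $F_a$ is not admissible.

**Capacity one:** The matrix $M_1(F)$ is a single column, and $F$ is 1-admissible exactly when at most one robot can fail. Ranking that robot last achieves this, so yielding preferences cannot improve on a fixed order.

The unsafe region of [1] contains a fixed disk, so the obstruction applies there. Buridan's argument gives a direct statement. Suppose that a memoryless Lipschitz law for two robots is safe under late starts and lets either robot through when the other never starts. Then it has a deadlock state in the sense of [1, Definition 2].

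To see this, take $F=\{\varnothing,\{1\},\{2\}\}$. Let $R_i$ be the set of $r\in R$ for which, at some time, robot $i$ is beyond its midpoint of the zone and the other robot is short of its own. These sets are open, disjoint and nonempty. Since $R$ is connected, some $r$ lies in neither, and this $r$ is finite. By safety, a robot that passed its midpoint first would place $r$ in one of the two sets, so neither robot does. The positions therefore converge, the speeds tend to zero because they are integrable and Lipschitz, and the limit is an equilibrium.

The safety, absence of deadlock and response to failure sought in [1] thus cannot all hold once a halted robot may restart.

**Capacity two:** The complex $F$ is 2-admissible exactly when it is a forest. Failures of the pairs $12,23,34$ can be tolerated on single trips, but adding the pair $41$ makes this impossible.

Compare the fixed-priority rule that admits a robot once all but $k-1$ of its predecessors have left. It tolerates a set of $k$ failures only if that set contains the last robot. For $k=2$ it covers only stars, and so it misses the path $12,23,34$.

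**Capacity three:** Consider six robots and the complex generated by the triples
$$123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246.$$
This is the projective plane. A fixed priority on six robots also covers ten triples, and the rows of $M_3(F)$ are independent over $\mathbb Q$. However, every pair lies in exactly two triples, so the rows sum to zero modulo $2$. No Lipschitz controller tolerates this complex at capacity three.

In the other direction, continuous yielding can do more than a broad class of discrete rules. An *interlock rule* admits robot $i$ as soon as the set of robots that have left the zone belongs to a prescribed upward-closed family, which may depend on $i$. Fixed priorities are a special case.

**Proposition 1.** *Consider single trips through one zone of capacity $k$. Suppose that $F$ has a $k$-element set, and that every $(k-1)$-subset of such a set lies in at least two $k$-element sets of $F$. Then no interlock rule tolerates $F$.*

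*Proof.* A safe rule never has $k+1$ admitted robots that have not left, since all of them could be stopped inside the zone. Hold every robot at its start. We maintain a set $S$ of admitted robots that stay held, initially empty, with two properties:

- $S$ lies in some $k$-element set of $F$;
- no such set contains a robot that has crossed.

While there is an admitted robot $j\notin S$ that has not crossed, add $j$ to $S$ if $S\cup\{j\}$ lies in a $k$-element set of $F$. Otherwise let $j$ cross. Both properties persist, and the process stops at the latest when $|S|=k$.

At that point some robot outside $S$ has not crossed. If $|S|<k$, this follows from the two properties. If $|S|=k$, let $j$ be the last robot added. Then $S\setminus\{j\}$ lies in a second $k$-element set of $F$, whose remaining robot has not crossed.

Now let the robots in $S$ fail, and release all others. No further robot is ever admitted, so a healthy robot waits forever. ∎

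Zeeman's dunce hat [19] is a contractible two-dimensional complex in which every edge lies in at least two triangles. Taken as $F$, it defeats every interlock rule at capacity three. By Theorem 2, a Lipschitz controller tolerates it, with the time bound of Theorem 1.

## VII. CONCLUSION

For forward-moving robots on fixed routes, tolerance of failures by Lipschitz feedback admits exact criteria. On a single trip through one zone, with permanent failures on the approach, it is decided by the top integral cohomology of the failure complex. The test extends to networks up to a sharp number of simultaneous failures, and recurrent operation reduces to a count at each zone.

The impossibility results rely on a halted robot being able to restart. They concern every run, so they do not exclude guarantees for almost every delay. The controllers are centralized and are not optimized for throughput, and the single-trip controller uses memory. For networks with cycles above the threshold of Theorem 3, Theorem 1 still gives an exact criterion, but an explicit test remains open.
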